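\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Amnesic Navigability in Random Mazes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deuser and Naumov have shown that navigability is not transitive for an agent without read-write memory. This article considers such an agent in a maze of $n$ rooms, each with a fixed number $d\ge 2$ of one-way doors that lead to independent uniformly random rooms. The agent sees only which of $m$ equally large classes contains her room. For a given destination that is accessible from all rooms, $m=\log_d n$ is shown to be a sharp threshold, both for transitivity at that destination and for the existence of a strategy that reaches it from everywhere.

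The main technical result is the travel time. If $(1+\eta)\log_d n\le m\le n^{1/160}$ for a fixed $\eta>0$, then with high probability the best strategy needs $(1+o(1))\,\pi\sqrt{2n/\ln(d^m/n)}$ steps from the worst room. If also $m/\ln n\to\infty$, then perfect recall and perfect sensors together improve this time by a factor of at most $\pi\sqrt2+o(1)$, unless the agent is given a longer program.
\end{abstract}

\section{Introduction}

A robot with a cheap sensor and no writable memory has to act in the same way in all places that look alike. This article determines how good the sensor must be for such a robot to find its way through a random maze, and how long the trip then takes.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|cc}
room & view & instruction 0 & instruction 1\\ \hline
$a$ & grey & $c$ & $a$\\
$b$ & grey & $c$ & $t$\\
$c$ & white & $b$ & $b$
\end{tabular}
\caption{Maze $M_0$ with destination $t$.}\label{example}
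\end{table}

Table~\ref{example} describes a maze $M_0$. The last two columns show where each instruction takes the agent. She observes only the {\em view} of her current room, so she confuses rooms $a$ and $b$.

\subsection{Amnesic Navigability}

Following Deuser and Naumov~\cite{dn17}, we call a function from views to instructions an {\em amnesic strategy}. We write $A\rhd C$ if one such strategy takes the agent from every room of set $A$ to a room of set $C$.

In maze $M_0$, instruction 0 witnesses $\{a,b\}\rhd\{c\}$ and instruction 1 witnesses $\{c\}\rhd\{t\}$. Nevertheless, $\{a,b\}\rhd\{t\}$ is false. An agent who uses instruction 0 in grey rooms circles between $b$ and $c$, and one who uses instruction 1 never leaves $a$. Thus, $M_0$ violates the Transitivity principle
$$A\rhd B\to(B\rhd C\to A\rhd C).$$
Deuser and Naumov asked whether this principle can be saved. They proved that it can if the two strategies are used on disjoint sets of views. When rooms are many and views are few, however, a long trip tends to meet every view, and this condition is not available.

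\subsection{Is the Failure Typical?}

We study mazes with $n$ rooms, $d$ instructions, and $m$ equally frequent views, in which all transitions are chosen independently and uniformly. The strategy is selected after the maze is known. Fix a destination $t$ and call it {\em accessible} if it can be reached from every room by some sequence of instructions. Our results are stated in terms of the quantity
$$\gamma=\ln(d^m/n).$$

\subsubsection{The Number of Views}

Suppose that $t$ is accessible. If $\gamma\to-\infty$, then with high probability no amnesic strategy reaches $t$ from all rooms, and Transitivity with $C=\{t\}$ fails for some sets of rooms $A$ and $B$. If $\gamma\to+\infty$, then with high probability such a strategy exists, and Transitivity with $C=\{t\}$ holds for all $A$ and $B$ (Theorem~\ref{threshold}). Hence, the change happens at $\log_d n+O(1)$ views. A sensor that reports about $\log_2\log_2 n$ bits is enough.

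\subsubsection{The Travel Time}

Above the threshold, the price of amnesia is time. Our main result, Theorem~\ref{main}, is that for $(1+\eta)\log_d n\le m\le n^{1/160}$ the optimal worst-case time to an accessible destination is
\begin{equation}\label{law}
(1+o(1))\,\pi\sqrt{2n/\gamma}.
\end{equation}
No other assignment of $m$ views to the rooms does asymptotically better if it is fixed before the maze is drawn (Theorem~\ref{amnesic lower}).

Formula~(\ref{law}) is what one would get if the $d^m$ strategies behaved independently. They do not: for $d=2$, two typical strategies use the same door in half of the rooms. The proof shows that the travel time of a strategy can be controlled through a small set of doors, and that for most pairs of strategies these sets are disjoint.

\subsubsection{Read-Only vs Read-Write Memory}

The motivating contrast in~\cite{dn17} is between a Roomba, which only follows a hardwired program, and a Neato, which also records what it has seen. An amnesic strategy is a program of $m\log_2 d$ bits. Suppose that an agent has a program of the same length, but can identify every room and has unlimited read-write memory. We show that she still needs $(1-o(1))\sqrt{n/(m\ln d)}$ steps. Thus, in the range of formula~(\ref{law}) and when $m/\ln n\to\infty$, all this equipment saves less than a factor of $4.5$ (Corollary~\ref{roomba}).

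\subsection{Literature Review}

Deuser and Naumov axiomatized navigability for amnesic and recall strategies~\cite{dn18}, under intermediate constraints~\cite{dn17}, and under bounded recall~\cite{dn20}. Li and Wang~\cite{lw17} treated plans that are fixed sequences of instructions. These works describe the properties common to all mazes. Littman~\cite{l94} proved that finding a successful amnesic strategy is NP-hard in the worst case. Madani et al.~\cite{mbed26} examine the value of memory in changing environments.

A random maze without views is a random automaton. Its accessible part has been understood since Grusho~\cite{g73}, and its shortest paths have logarithmic length~\cite{abp20}. The closest result to ours is by Chapuy and Perarnau~\cite{cp23}. For $d=2$, they show that with high probability some word of length at most $(1+\epsilon)\log_2 n$ acts on the states as a rooted tree. In our terms, they consider a blind agent with a cyclic clock, and the destination is not prescribed. We are not aware of earlier results on the threshold or the optimal time for strategies based on views.

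The constant in~(\ref{law}) comes from the lower tail of the height of a random tree, studied by R\'enyi and Szekeres~\cite{rs67} and by Flajolet et al.~\cite{fgor93}. Lemma~\ref{height} is a version of their estimates. The threshold is proved by the small subgraph conditioning method of Robinson and Wormald~\cite{rw92}, in the spirit of Janson~\cite{j95}. The limit law of tree sizes in Lemma~\ref{good lemma} is familiar from the additive coalescent~\cite{ap98}, and the ranks of Section~\ref{ranks section} adapt the breadth-first encoding of weighted trees in~\cite{amp04}. A trade-off of the form $\mbox{program size}\times\mbox{time}^2\approx n$ is known for discrete logarithms with preprocessing~\cite{bl13,ck18}. Our bound for agents with recall uses the multi-instance argument from that area, see for example~\cite{cglq20}.

\subsection{Article Outline}

Section~\ref{definitions section} gives the definitions, and Section~\ref{basic section} contains two computations that are used throughout. Section~\ref{lower section} proves the lower bounds on time. Section~\ref{threshold section} establishes the threshold, and Section~\ref{upper section} proves the matching upper bound on time. Section~\ref{conclusion section} lists what remains open.

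\section{Mazes and Strategies}\label{definitions section}

\begin{definition}
A maze is a tuple $(S,o,I,\delta)$, where
\begin{enumerate}
\item $S=\{1,\dots,n\}$ is the set of rooms,
\item $o:S\to V$ is an observation function into a set $V$ of $m$ views,
\item $I$ is a set of $d$ instructions,
\item $\delta:S\times I\to S$ is a transition function.
\end{enumerate}
A pair $(x,i)\in S\times I$ is a door of room $x$. It leads to room $\delta(x,i)$.
\end{definition}

\begin{definition}
A strategy is a function $s:V\to I$. Let $f_s(x)=\delta(x,s(o(x)))$. For sets $A,C\subseteq S$, we write $A\rhd C$ if there is a strategy $s$ such that for each $x\in A$ the sequence $x,f_s(x),f_s^2(x),\dots$ meets $C$.
\end{definition}

These mazes are the deterministic epistemic transition systems of~\cite{dn17}. There, sets $A$ and $C$ are unions of classes of indistinguishable rooms. We allow arbitrary sets of rooms.

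Fix a destination $t\in S$. Since the trip ends there, neither the doors nor the view of $t$ matter, and the reader may assume that the agent recognizes $t$. Let $In(t)$ be the set of rooms from which some sequence of doors leads to $t$, including $t$ itself. Thus, $t$ is accessible if $In(t)=S$.

\begin{definition}
Strategy $s$ wins in time $h$ if for each $x\in S$ there is $j\le h$ such that $f_s^j(x)=t$. It wins if it wins in some time. Let $Z$ be the number of winning strategies and $T\le\infty$ be the least time in which some strategy wins.
\end{definition}

We say that {\em Transitivity holds at $t$} if $A\rhd B$ and $B\rhd\{t\}$ imply $A\rhd\{t\}$ for all sets $A,B\subseteq S$.

\begin{lemma}\label{transitivity}
Transitivity holds at $t$ if and only if $In(t)\rhd\{t\}$.
\end{lemma}
\begin{proof}
Statements $A\rhd B$ and $B\rhd\{t\}$ imply $A\subseteq In(t)$, which proves one direction. For the other, let $B$ be a maximal set such that $B\rhd\{t\}$. Then $t\in B\subseteq In(t)$. If $B\ne In(t)$, then some door $(x,i)$ with $x\notin B$ leads into $B$. The constant strategy $i$ witnesses $B\cup\{x\}\rhd B$. By Transitivity, $B$ is not maximal.
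\end{proof}

\begin{definition}
In a random maze, the values $\delta(x,i)$ are independent and uniformly distributed on $S$. Function $o$ and room $t$ are fixed in advance, $m\le n$, and each view is assigned to $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ rooms.
\end{definition}

Throughout, $d\ge2$ is fixed, $n\to\infty$, and $m$ depends on $n$. ``With high probability'' means with probability tending to 1. We write $\E[X;\mathcal A]$ for the expectation of $X\one[\mathcal A]$. Note that for each fixed strategy $s$ the function $f_s$ is uniformly random.

\section{Two Basic Computations}\label{basic section}

The first lemma is essentially due to Burtin~\cite{b80}. A loop counts as a cycle.

\begin{lemma}\label{cayley}
Let $p$ be a probability distribution on a finite set $X$ and let $R\subseteq X$. Suppose that some elements of $X\setminus R$ have a prescribed outgoing arrow, and that these arrows form no cycle. Each other element of $X\setminus R$ draws an arrow to an independent sample from $p$. Then the probability that no cycle appears is $p(Y)$, where $Y$ consists of $R$ and of the elements from which the prescribed arrows lead to $R$.
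\end{lemma}
\begin{proof}
After contracting the prescribed arrows, we may assume that there are none. We use induction on $|X|$. The cases $R=\varnothing$ and $p(R)=1$ are clear. Otherwise, let $R'$ be the set of elements whose arrows end in $R$. Given $R'$, the induction hypothesis for $X\setminus R$ gives probability $p(R')/(1-p(R))$. Finally, $\E\, p(R')=p(R)(1-p(R))$.
\end{proof}

In particular, each strategy wins with probability $1/n$, and so
\begin{equation}\label{first moment}
\E Z=e^\gamma.
\end{equation}

\begin{lemma}\label{moments}
Let $K\subset S$ and $\rho=|K|/n<1$. Let each room of $K$ draw an arrow to an independent uniform room. For $a\notin K$, let $z_a$ be the number of rooms from which these arrows lead to $a$, including $a$ itself. Then
\begin{enumerate}
\item $\E\prod_{a\in J}z_a^2\le(1-\rho)^{-3|J|}$ for each $J\subseteq S\setminus K$,
\item $\E[z_a^2;\mbox{no cycle}]\le(1-\rho)^{-2}+3(1-\rho)^{-4}/n$.
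\end{enumerate}
\end{lemma}
\begin{proof}
An ordered pair of rooms that lead to $a$ determines three paths: one from each room to the point where they meet, and one from that point to $a$. If the paths have lengths $i,j,k\ge0$, then their arrows start in $i+j+k$ distinct rooms of $K$. There are at most $|K|^{i+j+k}$ such configurations, each of probability $n^{-(i+j+k)}$. Configurations for different $a$ that occur together use disjoint sets of rooms. Summation over all lengths gives item 1.

Given one configuration, there is no cycle with probability $1-\rho+(i+j+k)/n$ by Lemma~\ref{cayley}. The same summation now gives item 2.
\end{proof}

\section{Lower Bounds}\label{lower section}

\subsection{Amnesic Strategies}

Let $\beta_k(h)$ be the probability that a uniformly random rooted tree on $k$ labelled vertices has height at most $h$. Luczak and Winkler~\cite{lw04} proved that, for every $D\ge2$, uniformly random $k$-vertex subtrees of the infinite $D$-ary tree that contain its root can be coupled so as to increase with $k$. As $D\to\infty$, their shapes converge in distribution to those of uniform rooted labelled trees. Hence, $\beta_k(h)$ does not increase with $k$.

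We also use the numbers $b_k=k^{k-1}e^{-k}/k!$, which give the distribution of the total size of a Poisson(1) branching process. They satisfy $b_k\ge k^{-3/2}/e$ and $b_k\sim(2\pi k^3)^{-1/2}$.

\begin{lemma}\label{height}
If $h\to\infty$ and $n/h^2\to\infty$, then $\beta_n(h)\le\exp(-(2\pi^2-o(1))n/h^2)$.
\end{lemma}
\begin{proof}
The exponential generating functions of rooted trees of height at most $j$ satisfy $\Psi_0(z)=z$ and $\Psi_{j+1}(z)=z\exp\Psi_j(z)$. Fix $0<\omega<\omega'<\pi$ and put $\lambda=2\omega^2/h^2$. The numbers $y_j=\ln\Psi_j(e^{\lambda-1})$ satisfy $y_0=\lambda-1$ and $y_{j+1}=\lambda-1+e^{y_j}$. Compare them with
$$\bar y_j=-\frac{2\omega'}{h}\cot\left(\frac{\pi-\omega'}{2}+\frac{\omega'j}{h}\right),\qquad 0\le j\le h.$$
Uniformly in $j$, we have $\bar y_j=O(1/h)$. For large $h$, we also have $y_0\le\bar y_0$ and
$$\bar y_{j+1}-\bar y_j=\frac{2\omega'^2}{h^2}+\frac{\bar y_j^2}{2}+O(h^{-3})\ge\lambda+e^{\bar y_j}-1-\bar y_j.$$
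By induction, $y_h\le\bar y_h$. Thus, $\Psi_h(e^{\lambda-1})\le1+O(1/h)$.

The value $1-\Psi_h(e^{-1})$ is the probability that a Poisson(1) branching process survives beyond generation $h$. It is $O(1/h)$ by Kolmogorov's estimate. Using the monotonicity of $\beta_k(h)$ and $\lambda n\to\infty$, we obtain
$$O(1/h)\ge\Psi_h(e^{\lambda-1})-\Psi_h(e^{-1})=\sum_k\beta_k(h)\,b_k\,(e^{\lambda k}-1)\ge\frac{\beta_n(h)}{e\,n^{3/2}}\cdot\frac{e^{\lambda n}}{2\lambda}.$$
Therefore, $\beta_n(h)=O((n/h^2)^{3/2})\exp(-2\omega^2n/h^2)$ for each fixed $\omega<\pi$.
\end{proof}

\begin{theorem}\label{amnesic lower}
Let $\gamma\to\infty$, $\gamma=o(n)$, and $0<\epsilon<1$. Then $T>(1-\epsilon)\pi\sqrt{2n/\gamma}$ with high probability. This holds for every observation function fixed in advance, even with classes of unequal size.
\end{theorem}
\begin{proof}
Given that $s$ wins, the arrows $x\to f_s(x)$ for $x\ne t$ form a uniform tree with root $t$. Hence, the expected number of strategies that win in time $h$ is $e^\gamma\beta_n(h)$. For $h=\lfloor(1-\epsilon)\pi\sqrt{2n/\gamma}\rfloor$, it tends to zero by Lemma~\ref{height}.
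\end{proof}

\subsection{Recall Strategies}

By a {\em recall strategy} we mean any function from finite sequences of visited rooms to instructions. Thus, the agent sees the rooms themselves and forgets nothing. A robot whose program has $\log_2N$ bits is a list of $N$ recall strategies. The list is fixed first. The programmer then inspects the maze and picks an entry.

\begin{theorem}\label{recall lower}
Let $N\to\infty$, $\ln N=o(n)$, and $0<\epsilon<1$. For any list of $N$ recall strategies fixed in advance, with high probability none of them reaches $t$ from every room within $(1-\epsilon)\sqrt{n/\ln N}$ steps.
\end{theorem}
\begin{proof}
Put $h=\lfloor(1-\epsilon)\sqrt{n/\ln N}\rfloor$ and $k=\lfloor n/h^2\rfloor$. Run one strategy $k$ times, revealing doors only when they are used. Stop each run at $t$ or after $h$ steps. Let $Y_j$ consist of $t$ and the rooms visited before run $j$. If the earlier runs reached $t$, then $|Y_j|\le jh<n$.

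Start run $j$ in the least room outside $Y_j$. To reach $t$, it must enter $Y_j$, and it can first do so only through a door that has not been revealed. This has conditional probability at most $jh^2/n\le j/k$. Hence, all runs succeed with probability at most $k!/k^k=e^{-(1-o(1))k}$. Since $k\ge(1-\epsilon)^{-2}\ln N-1$, this is $o(1/N)$.
\end{proof}

\section{The Threshold}\label{threshold section}

In this section we find the limit distribution of $Y=Ze^{-\gamma}$.

\begin{lemma}\label{second moment}
If $\gamma\to\infty$, then $\limsup\E Y^2\le(1-1/d)^{-2}$.
\end{lemma}
\begin{proof}
The value $\E Y^2$ is the average of $n^2\,\P(s\mbox{ and }s'\mbox{ win})$ over all pairs of strategies. Pairs with $s=s'$ contribute $e^{-\gamma}$.

For $s\ne s'$, let $K$ be the set of rooms other than $t$ in which the strategies use the same instruction, and let $\rho=|K|/n$. Given the common arrows, the two strategies win independently. By Lemma~\ref{cayley},
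$$n^2\,\P(s\mbox{ and }s'\mbox{ win})=\E[z_t^2;\mbox{no cycle}].$$
If the strategies differ on $j$ views, then $1-\rho\ge j/(2m)$. By Hoeffding's inequality and item 1 of Lemma~\ref{moments}, pairs with $0<j<m/4$ contribute at most $8m^3e^{-m/8}=o(1)$. For the remaining pairs, $1-\rho\ge1/8$. For a random pair, $\rho\to1/d$ in probability. The statement now follows from item 2 of Lemma~\ref{moments}.
\end{proof}

Let $N_\ell$ be the size of generation $\ell$ of a Poisson($d$) branching process, and let $\nu_d>0$ be its survival probability. Independently, let $C_1,C_2,\dots$ be independent Poisson variables with means $d^j/j$. Define
$$W_\ell=\frac{N_\ell}{d^\ell}\prod_{j=1}^\ell e^{1/j}(1-d^{-j})^{C_j}.$$
By the Kesten--Stigum theorem, $N_\ell/d^\ell$ converges almost surely to a limit that is positive with probability $\nu_d$. The logarithm of the $j$th factor of the product has mean and variance $O(d^{-j})$, so the product converges almost surely to a positive limit. Thus, $W_\ell\to W$, where $\P(W>0)=\nu_d$. A direct calculation gives
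\begin{equation}\label{W moment}
\E W_\ell^2=\Big(\sum_{j=0}^\ell d^{-j}\Big)\exp\Big(\sum_{j=1}^\ell\frac{d^{-j}}{j}\Big)\longrightarrow(1-1/d)^{-2}.
\end{equation}

\begin{lemma}\label{limit}
If $\gamma\to\infty$, then $Y$ converges in distribution to $W$.
\end{lemma}
\begin{proof}
Delete the doors of $t$. Fix $\ell\ge1$ and a strategy $s$, and mark the doors used by $s$. Let $\P_s$ be the law of the maze given that $s$ wins. The average of the laws $\P_s$ has density $Y$ with respect to $\P$.

Let $\mathcal B$ be the graph formed by $t$ and all doors that lead to rooms whose distance to $t$ is less than $\ell$. Let $X_0$ be the number of rooms at distance exactly $\ell$. For $1\le j\le\ell$, let $X_j$ be the number of cycles of $j$ doors that avoid the rooms of $\mathcal B$. We compare the laws of $X=(X_0,\dots,X_\ell)$ under $\P$ and $\P_s$.

Under $\P$, backward search shows that $\mathcal B$ converges to the first $\ell$ generations of a Poisson($d$) branching process, whose edges are marked independently with probability $1/d$. Suppose that $\mathcal B$ is a given tree of bounded size. All other doors are then independent and uniform on the $n-O(1)$ rooms at distance at least $\ell$. By Lemma~\ref{cayley}, strategy $s$ wins with probability $g/(n-O(1))$, where $g$ counts the rooms at distance $\ell$ whose path in $\mathcal B$ is entirely marked. In the limit, $g$ has mean 1, and mean $X_0/d^\ell$ given the unmarked tree. Hence, under $\P_s$ the limit law of $X_0$ is multiplied by the density $X_0/d^\ell$.

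Now also prescribe some doors between rooms outside $\mathcal B$. By Lemma~\ref{cayley}, the probability that $s$ wins does not change, unless these doors contain a marked cycle, in which case it becomes zero. We use this to compute the joint factorial moments of $X_1,\dots,X_\ell$ given $\mathcal B$. Collections of intersecting cycles have more doors than rooms and contribute $O(1/n)$ under both laws. In a disjoint collection, each cyclic sequence of $j$ rooms admits $d^j$ choices of doors under $\P$ and $d^j-1$ under $\P_s$. Thus, the variables $X_j$ are asymptotically independent Poisson variables, with means $d^j/j$ under $\P$ and $(d^j-1)/j$ under $\P_s$.

The law of $X$ under $\P_s$ does not depend on $s$. Consequently, for each fixed $x$,
$$\E[Y\mid X=x]=\frac{\P_s(X=x)}{\P(X=x)}\longrightarrow\frac{x_0}{d^\ell}\prod_{j=1}^\ell e^{1/j}(1-d^{-j})^{x_j}.$$
So $\E[Y\mid X]$ converges in distribution to $W_\ell$. By Fatou's lemma and Lemma~\ref{second moment},
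$$\limsup_{n\to\infty}\E(Y-\E[Y\mid X])^2\le(1-1/d)^{-2}-\E W_\ell^2.$$
By~(\ref{W moment}), the right-hand side tends to zero as $\ell\to\infty$.
\end{proof}

\begin{theorem}\label{threshold}
In a random maze, $t$ is accessible with probability $\nu_d+o(1)$.
\begin{enumerate}
\item If $m-\log_d n\to-\infty$, then with high probability no strategy wins, and hence Transitivity fails at $t$ if $t$ is accessible.
\item If $m-\log_d n\to+\infty$, then with high probability Transitivity holds at $t$, and hence some strategy wins if $t$ is accessible. Moreover, for each $\epsilon>0$ there is $\kappa>0$ such that $\P(t\mbox{ is accessible and }Z\le\kappa e^\gamma)\le\epsilon+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from equation~(\ref{first moment}) and Lemma~\ref{transitivity}. Accessibility does not depend on $m$, so for the rest we may assume that $\gamma\to\infty$.

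By backward search, $\lim_{k\to\infty}\lim_{n\to\infty}\P(|In(t)|\le k)=1-\nu_d$. By Lemma~\ref{limit}, $\liminf\P(Z>\kappa e^\gamma)\ge\P(W>\kappa)$, which tends to $\nu_d$ as $\kappa\to0$. For $n>k$, the first event excludes accessibility, and the second implies it. This proves the first and the last statements of the theorem.

It also shows that, outside an event of arbitrarily small probability, either $Z>0$ or $|In(t)|\le k$ for a constant $k$. Given its size, the set $In(t)\setminus\{t\}$ is uniformly distributed. Since $m\to\infty$, in the second case its rooms have distinct views with high probability, and then a strategy can follow shortest paths. In both cases $In(t)\rhd\{t\}$, and Lemma~\ref{transitivity} applies.
\end{proof}

\section{The Upper Bound}\label{upper section}

In this section we fix $\eta>0$ and assume that
\begin{equation}\label{range}
(1+\eta)\log_d n\le m\le n^{1/160}.
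\end{equation}
Then $\gamma=\Theta(m)$ and $\ln n=O(m)$.

Fix $0<\epsilon<1/100$. Let $\xi$ be the square of a standard normal variable. Choose $0<\alpha<\epsilon^4/16$ so small that the function $c(x)=\min(x,1/\alpha)\,\one[x\ge\alpha]$ satisfies $\E\,c(\xi)>1-\epsilon$. Note that $\E\,c(\xi)<1$ and $\P(\xi<\alpha)<\sqrt\alpha$. Implicit constants may depend on $d$, $\eta$, $\epsilon$, and $\alpha$. Put
$$r=\lceil m^3\sqrt n\,\rceil,\qquad\sigma=\sqrt n/r\sim m^{-3},\qquad D=\lceil4(n/r)\ln n\rceil.$$
Observe that $D\ln n=O(\sqrt n/m)=o(\sqrt{n/\gamma})$.

\subsection{Good Strategies}

Fix a set $R$ of $r$ rooms that contains $t$. We call its elements {\em roots}. The maze will be revealed in two stages: first the doors of the rooms outside $R$, then the doors of the roots.

For a strategy $s$, let $F_s$ consist of the arrows $x\to f_s(x)$ for $x\notin R$. If $F_s$ has no cycle, then it is a forest with one tree for each root. The {\em mass} $p_a$ of root $a$ is the number of rooms in its tree divided by $n$. The {\em depth} of a room is its distance to its root. We write $c_a=c(p_a/\sigma^2)$.

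\begin{definition}\label{good}
Strategy $s$ is good if $F_s$ is a forest and
\begin{enumerate}
\item all depths are less than $D$, and the average of $depth(x)+1$ over all rooms is at most $(1+\epsilon)\sigma\sqrt n$,
\item $\sum_a p_a^2\le\sigma^2\ln m$ and $p_t\ge\sigma^3$,
\item the roots with $p_a<\sigma^7$ have total mass at most $\sigma^2$,
\item the roots with $p_a<\alpha\sigma^2$ have total mass at most $\sqrt\alpha$,
\item $1-\epsilon\le\sum_{a\ne t}c_ap_a\le1$.
\end{enumerate}
A root $a\ne t$ is large if $p_a\ge\alpha\sigma^2$ and small otherwise. Let $H_s$ be the set of roots $a\ne t$ such that $p_a\ge\sigma^7$.
\end{definition}

Whether $s$ is good is decided at the first stage.

\begin{lemma}\label{good lemma}
$\P(s\mbox{ is good}\mid s\mbox{ wins})\to1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{cayley}, given that $s$ wins, $F_s$ is a uniform forest reweighted by $p_t$. Up to the names of the roots, it is obtained by taking a uniform forest and letting $t$ be the root of a uniform room. So we work with a uniform forest.

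\medskip\noindent{\em Depths.}
Put $\theta=r/n=1/(\sigma\sqrt n)$. By Lemma~\ref{cayley}, a prescribed union of paths that end in $R$ and have $j$ arrows in total occurs with probability $n^{-j}(1+j/r)$. Hence, a room $x\notin R$ has depth $j$ with probability at most
$$(1+j/r)\,\theta(1-\theta)^{j-1}.$$
By the union bound, all depths are less than $D$ with high probability. Since $1/(r\theta)=\sigma^2$, the displayed bounds sum to $1+o(1)$. It follows that $\theta\cdot depth(x)$ converges to an exponential variable and that its mean tends to 1.

Two distinct rooms $x,x'\notin R$ lie in different trees at depths $j$ and $j'$ with probability at most
$$(1+(j+j')/r)\,\theta^2(1-\theta)^{j+j'-2}.$$
The probability that $x$ has depth $j$ and the path from $x'$ first meets the path from $x$ after $j'\ge0$ steps is at most the same expression multiplied by $(j+1)/r$. Summing, we find that $x$ and $x'$ share a tree with probability $O(\sigma^2)$, and that the expected product of their depths is at most $(1+o(1))\theta^{-2}$. Pairs of equal rooms and pairs that contain a root make up a fraction $O(\theta)=o(\sigma^2)$ of all pairs and do not affect these estimates.

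Condition 1 now follows from Chebyshev's inequality. Also $\E\sum_ap_a^2=O(\sigma^2)$, which gives the first half of condition 2.

\medskip\noindent{\em Masses.}
By Cayley's formula, the sizes of the trees are distributed as $r$ independent variables with law $(b_k)$, conditioned to have sum $n$. The probability that $r'$ such variables have sum $n'$ is
$$\frac{r'}{n'}\cdot\frac{e^{-n'}(n')^{n'-r'}}{(n'-r')!}=(1+o(1))\frac{r'}{\sqrt{2\pi(n')^3}}\exp\left(-\frac{(r')^2}{2n'}\right).$$
The estimate is uniform for $1\le r'\le r$ and $n/2\le n'\le n$ because $r^3/n^2\to0$. Therefore, one or two given trees have prescribed sizes $k_i=O(\sigma^2n)$ with probability
$$(1+o(1))\prod_i b_{k_i}\exp\left(-\frac{k_i}{2\sigma^2n}\right).$$

Let $\mu$ be the random probability measure that puts weight $p_a$ at the point $p_a/\sigma^2$ for each root $a$. For any fixed bounded interval $J\subset[0,\infty)$, the last formula gives
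$$\E\mu(J)\to\int_J\frac{e^{-x/2}}{\sqrt{2\pi x}}\,dx=\P(\xi\in J),\qquad\E[\mu(J)^2]\to\P(\xi\in J)^2.$$
Thus, $\mu$ converges in probability to the law of $\xi$. Since $p_t/\sigma^2$ is a sample from $\mu$, we have $\sigma^3\le p_t\le\sigma$ with high probability. This gives conditions 4 and 5 and the rest of condition 2. Finally, the expected mass in condition 3 is
$$O\Big(\frac rn\sum_{k\le\sigma^7n}k^{-1/2}\Big)=O(\sigma^{5/2}),$$
so this condition follows from Markov's inequality.
\end{proof}

\subsection{Pairs of Strategies}

Next we show that the sets $H_s$ of different strategies rarely intersect. Primes refer to the forest $F_{s'}$.

\begin{lemma}\label{pair}
For any strategies $s\ne s'$ and any nonempty set $J\subseteq R$,
$$\E\Big[\prod_{a\in J}p_ap'_a;\ F_s\mbox{ and }F_{s'}\mbox{ are forests}\Big]\le\left(\frac rn\right)^2\left(\frac{8m^3}{r^2}\right)^{|J|}.$$
\end{lemma}
\begin{proof}
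Let $K$ be the set of rooms outside $R$ in which the strategies agree. It misses a whole class, so $1-|K|/n\ge1/(2m)$. Condition on the arrows from $K$. We may assume that they form no cycle. Let $z_a$ be as in Lemma~\ref{moments}, let $Y$ be the set of rooms from which these arrows lead to $R$, including $R$, and let $z=|Y|\ge r$.

For each remaining arrow of $F_s$, reveal whether it ends in $Y$, and reveal its end only if it does not. This determines whether $F_s$ is a forest, which has probability $z/n$ by Lemma~\ref{cayley}. If it is, then the other $n-z$ rooms are split into subtrees, each of which independently joins root $a$ with probability $z_a/z$. Thus, the conditional mean of $p_a$ is $z_a/z$. No subtree joins two roots, so expanding the product shows that the mean of $\prod_{a\in J}p_a$ is at most the product of the means. Hence, given the arrows from $K$,
$$\E\Big[\prod_{a\in J}p_a;\ F_s\mbox{ is a forest}\Big]\le\frac zn\prod_{a\in J}\frac{z_a}{z}\le\frac rn\prod_{a\in J}\frac{z_a}{r}.$$
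The same holds for $s'$, and the two graphs are conditionally independent. Multiply the two bounds and apply item 1 of Lemma~\ref{moments}.
\end{proof}

\begin{lemma}\label{overlap}
Let $\Xi$ be the sum of $\sigma^{-4|H_s\cap H_{s'}|}$ over all ordered pairs of distinct good strategies such that $H_s\cap H_{s'}\ne\varnothing$. Then $\E\,\Xi=o(e^{2\gamma})$.
\end{lemma}
\begin{proof}
If both strategies are good and $H_s\cap H_{s'}$ is a given set $J$ of size $j$, then $\prod_{a\in J\cup\{t\}}p_ap'_a\ge\sigma^{6+14j}$. By Markov's inequality and Lemma~\ref{pair},
\begin{align*}
\E\,\Xi&\le d^{2m}\sum_{j\ge1}r^j\sigma^{-4j}\sigma^{-6-14j}\left(\frac rn\right)^2\left(\frac{8m^3}{r^2}\right)^{j+1}\\
&=e^{2\gamma}\cdot\frac{8m^3}{\sigma^6}\sum_{j\ge1}\left(\frac{8m^3}{\sigma^{18}r}\right)^j=e^{2\gamma}\cdot O\left(\frac{m^{75}}{\sqrt n}\right).
\end{align*}
The last factor tends to zero by assumption~(\ref{range}).
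\end{proof}

\subsection{Ranks}\label{ranks section}

In this subsection and the next, the first stage and a good strategy $s$ are fixed. All estimates are uniform in these choices. We write $H$ for $H_s$ and call $f_s(a)$ the {\em pointer} of root $a$.

Given the pointers of the roots in $H$, we list the rooms one at a time. At the start, the rooms in the tree of $t$ are {\em waiting}, and the {\em level} of each is its depth. At each step we list a waiting room $x$ of least level, breaking ties by name, and it stops waiting. Then, for each $a\in H$ with pointer $x$, every room $x'$ in the tree of $a$ starts to wait and gets level
$$level(x)+1+depth(x').$$
If no room is waiting, then the search {\em stalls}, and we list all remaining rooms by name. Before the search stalls, rooms are listed in nondecreasing order of level. The level of a room is the number of steps in which $s$ takes it to $t$.

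\begin{definition}
The rank $k_a$ of a root $a\in H$ is the position of its pointer in the list.
\end{definition}

\begin{lemma}\label{rank lemma}
The map from pointer vectors to rank vectors in $\{1,\dots,n\}^H$ is a bijection. If the ranks are drawn independently, then for any $J\subseteq H$ the pointers of the roots in $J$ take prescribed values with probability at most $\prod_{a\in J}\max_k\P(k_a=k)$.
\end{lemma}
\begin{proof}
Suppose that we know the pointers of the roots in $J$ and the ranks of the other roots. Once the $k$th room is listed, we know which roots point to it. This determines the next room. Thus, the given data have exactly one completion. The case $J=\varnothing$ gives the first statement. To get the second, condition on the ranks outside $J$.
\end{proof}

\subsection{Shallow Trees}

The search passes through few levels if many rooms are always waiting. We bias the ranks so that the number of waiting rooms follows the profile given by the next lemma.

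\begin{lemma}\label{profile}
There is a continuous function $\phi$ on $[0,1]$, smooth on $(0,1)$, such that
$$\frac12\int_0^1\phi'(u)^2\,du\le(1-\epsilon)^2,\qquad\int_0^1\frac{du}{\phi(u)}\le\frac{\pi\sqrt2}{1-2\epsilon},$$
$\phi(u)=\Theta((u(1-u))^{0.55})$, and $\phi'(u)=O((u(1-u))^{-0.45})$.
\end{lemma}
\begin{proof}
For $0\le y\le1$, put $u=y-\sin(2\pi y)/(2\pi)$ and $\phi_0(u)=\sqrt2\sin^2(\pi y)/\pi$. Then $du=2\sin^2(\pi y)\,dy$ and $\phi_0'(u)=\sqrt2\cot(\pi y)$. Hence, $\frac12\int(\phi_0')^2=1$ and $\int1/\phi_0=\pi\sqrt2$. Near 0, we have $\phi_0=O(u^{2/3})$ and $\phi_0'=O(u^{-1/3})$, and the other end is symmetric.

Let $\psi$ be the positive multiple of $(u(1-u))^{0.55}$ with $\frac12\int(\psi')^2=1$. By the triangle inequality in $L^2$, the function $\phi=(1-2\epsilon)\phi_0+\epsilon\psi$ is as required.
\end{proof}

The next lemma is the main step of the proof. Symbol $\E'$ denotes expectation over the second stage, and
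$$h=(1+10\epsilon)\,\pi\sqrt{2n/\gamma}.$$

\begin{lemma}\label{planting}
For large $n$, there is a nonnegative function $L_s$ of the pointers of the roots in $H_s$ such that
\begin{enumerate}
\item $\E'L_s=1$ and $L_s\le e^{(1-\epsilon)\gamma}$,
\item $\E'[L_s\mid(f_s(a))_{a\in J}]\le\sigma^{-4|J|}$ for each $J\subseteq H_s$,
\item $\E'[L_s;\ s\mbox{ does not win in time }h]\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_0=m^{-5.5}$. Let $q$ equal $\sigma\sqrt\gamma\,\phi$ on $[u_0,1-u_0]$, and extend it linearly so that $q(0)=q(1)=0$. By Lemma~\ref{profile} and Jensen's inequality on the two end intervals,
$$\sup|q'|=O(m^{-2.5}u_0^{-0.45})=o(1),\qquad\frac12\int_0^1(q')^2\le(1-\epsilon)^2\sigma^2\gamma.$$

There are at most $1/(\alpha\sigma^2)$ large roots, and all belong to $H$. By conditions 2 and 5 of Definition~\ref{good} and the Cauchy--Schwarz inequality, there are $\Omega(\sigma^{-2}/\ln m)$ of them. Choose $\lceil2u_0/(\alpha\sigma^2)\rceil=O(\sqrt m)$ large roots and call them {\em starters}. Their total mass is at least $2u_0$.

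For $a\in H$, draw independent variables $U_a^0\in(0,1)$ with distribution functions $u+c_aq(u)$. Their densities are $1+o(1)$. Let
$$U_a=\begin{cases}\sigma^3U_a^0,&\mbox{if $a$ is a starter},\\(1-u_0)U_a^0,&\mbox{if $a$ is any other large root},\\U_a^0,&\mbox{if $a$ is small}.\end{cases}$$
Give root $a$ rank $\lceil nU_a\rceil$. By Lemma~\ref{rank lemma}, this defines the pointers of the roots in $H$. Give the other roots independent uniform pointers. The four claims below refer to this experiment.

\begin{claim}\label{density claim}
With high probability, the density of the vector $(U_a)_{a\in H}$ at the sampled point is at most $e^{(1-3\epsilon/2)\gamma}$.
\end{claim}
\noindent{\em Proof of Claim.}
The logarithm of this density is $\sum_a\ln(1+c_aq'(U_a^0))$ plus a constant due to the rescaling. The constant is $O(\sqrt m\ln m+u_0/\sigma^2)=o(\gamma)$. By condition 5, we have $\sum_{a\in H}c_a^2\le\sigma^{-2}\sum_{a\in H}c_ap_a\le\sigma^{-2}$. Since $\int q'=0$ and $\sup|q'|=o(1)$, the sum of logarithms has mean
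$$\Big(\frac12+o(1)\Big)\sum_{a\in H}c_a^2\int_0^1(q')^2\le((1-\epsilon)^2+o(1))\gamma$$
and variance $O(\gamma)$. Apply Chebyshev's inequality. \qed

\medskip
Until the search stalls, the number of waiting rooms after step $k$ is $nQ(k/n)$, where
$$Q(u)=p_t+\sum_{a\in H}p_a\one[U_a\le u]-u.$$

\begin{claim}\label{queue claim}
With high probability, $Q(u)\ge(1-3\epsilon)q(u)$ for all $u\in[u_0,1-u_0]$.
\end{claim}
\noindent{\em Proof of Claim.}
Let $M(u)=\sum_{a\in H}p_a(\one[U_a^0\le u]-u-c_aq(u))$. Since $U_a\le U_a^0$, conditions 3 and 5 give
$$Q(u)\ge(1-\epsilon)q(u)-\sigma^2+M(u).$$
On the given interval $q=\Omega(m^{-5.525})$, so $\sigma^2\le\epsilon q$ for large $n$.

To bound $M$, symmetrize it with independent random signs. Given the variables $U_a^0$, the symmetrized process is a martingale in $u$. By Doob's inequality and condition 2,
$$\E\sup_{u\le v}M(u)^2\le16\sum_{a\in H}p_a^2\,\P(U_a^0\le v)\le32\,v\sigma^2\ln m.$$
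On $[v/2,v]\cap[u_0,1/2]$, we have $q^2=\Omega(\sigma^2\gamma v^{1.1})$. So $|M|$ exceeds $\epsilon q$ somewhere on this set with probability $O(v^{-0.1}\ln m/\gamma)$. The sum over $v=2^{-j}\ge u_0$ is $O(m^{-0.45}\ln m)=o(1)$. The interval $[1/2,1-u_0]$ is treated in the same way, using the indicators of $U_a^0>u$. \qed

\medskip
Let $\Sigma_a$ be the sum of $depth(x)+1$ over the tree of $a$, and let
$$X=\sum_{a\in H}\frac{\Sigma_a}{n\,q(U_a)}\,\one[u_0\le U_a\le1-u_0].$$
Starters do not contribute to $X$, and the other variables $U_a$ have densities at most $1+o(1)$. By condition 1 and Lemma~\ref{profile},
\begin{equation}\label{X mean}
\E X\le(1+o(1))\,\frac{1+\epsilon}{1-2\epsilon}\,\pi\sqrt{2n/\gamma}.
\end{equation}
Let $\mathcal E$ be the event that $X\le(1+\epsilon)\E X$ and that the conclusions of Claims~\ref{density claim} and~\ref{queue claim} hold. It depends only on the variables $U_a$. By Markov's inequality,
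$$\P(\mathcal E)\ge\frac{\epsilon}{1+\epsilon}-o(1)\ge\frac\epsilon2.$$

\begin{claim}\label{large claim}
On $\mathcal E$, every room in the tree of $t$ or of a large root reaches $t$ within $(1+9\epsilon)\pi\sqrt{2n/\gamma}$ steps.
\end{claim}
\noindent{\em Proof of Claim.}
Function $Q$ is positive on $[0,\sigma^3)$ because $p_t\ge\sigma^3$. It is positive on $[\sigma^3,u_0]$ because of the starters, and on $[u_0,1-u_0]$ by Claim~\ref{queue claim}. Hence, the search lists $k^*=\lfloor(1-u_0)n\rfloor+1$ rooms without stalling. Let $y^*$ be the level of the last of them. All large roots have rank at most $k^*$, so the rooms in question have level at most $y^*+D$.

For $y<y^*$, let $k(y)$ be the number of listed rooms of level at most $y$. Then $k(y)/n\le1-u_0$. The pointers of the starters are among the first $np_t$ listed rooms, and these have level less than $D$. So all rooms in the trees of the starters have level less than $2D$. Therefore, $k(y)/n\ge u_0$ whenever $2D\le y<y^*$.

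By Lemma~\ref{profile}, we can split $[u_0,1-u_0]$ into $O(\ln m)$ intervals, on each of which $q$ varies by a factor of at most $1+\epsilon$. Consider one such interval $J$. The levels $y<y^*$ with $k(y)/n\in J$, if any, are consecutive, say $y_1,\dots,y_2$. We count the pairs $(y,x)$ such that $y_1+D\le y\le y_2$ and room $x$ is waiting after step $k(y)$.

By Claim~\ref{queue claim}, each such $y$ occurs in at least $(1-3\epsilon)\,n\inf_Jq$ pairs. On the other hand, in any pair the room $x$ has level greater than $y_1+D$. So it lies in the tree of a root $a\in H$ whose pointer has level greater than $y_1$ and at most $y_2$. This implies $k(y_1)<k_a\le k(y_2)$, and thus $U_a\in J$. Moreover, $x$ occurs in at most $depth(x)+1$ pairs. Hence,
$$y_2-y_1+1-D\le\frac{\sum_{a:\,U_a\in J}\Sigma_a}{(1-3\epsilon)\,n\inf_Jq}.$$
Summing over the intervals, we get $y^*\le O(D\ln m)+X(1+\epsilon)/(1-3\epsilon)$. The claim follows from~(\ref{X mean}), because $D\ln m=o(\sqrt{n/\gamma})$ and $(1+\epsilon)^3<(1+9\epsilon)(1-2\epsilon)(1-3\epsilon)$. \qed

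\begin{claim}\label{small claim}
With probability at least $1-\sqrt\alpha-o(1)$, every room reaches the tree of $t$ or of a large root within $O(D\ln n)$ steps.
\end{claim}
\noindent{\em Proof of Claim.}
Let $J$ be the set of small roots in $H$. Their ranks are uniform because $c_a=0$. By Lemma~\ref{rank lemma}, each of the $n^{|J|}$ values of their pointer vector has probability at most $n^{-|J|}$, and hence exactly $n^{-|J|}$. Thus, the pointers of all small roots are independent and uniform.

By Lemma~\ref{cayley} and condition 4, these pointers create a cycle with probability at most $\sqrt\alpha$. The expected number of chains of $j+1$ distinct small roots, each pointing into the tree of the next, is at most $n\alpha^{j/2}$. For $j=\lceil\ln n\rceil$, this is $o(1)$. Crossing one tree takes at most $D$ steps. \qed

\medskip
Let $L_s$ be the density, with respect to the uniform distribution, of the law of the pointers of $H$ in our experiment given $\mathcal E$. Then $\E'L_s=1$. Each pointer vector corresponds to a cube of volume $n^{-|H|}$ of vectors $(U_a)$. So Claim~\ref{density claim} gives $L_s\le(2/\epsilon)e^{(1-3\epsilon/2)\gamma}$, which proves item 1.

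Each $U_a$ has density at most $2\sigma^{-3}$. By Lemma~\ref{rank lemma}, for nonempty $J$ the conditional expectation in item 2 is at most $(2/\epsilon)(2\sigma^{-3})^{|J|}\le\sigma^{-4|J|}$.

The expectation in item 3 is the probability, given $\mathcal E$, that $s$ does not win in time $h$ in our experiment. By Claims~\ref{large claim} and~\ref{small claim}, it is at most $(2/\epsilon)(\sqrt\alpha+o(1))\le\epsilon$.
\end{proof}

\subsection{Travel Time: The Final Steps}

\begin{theorem}\label{main}
Fix $d\ge2$ and $\eta>0$, and let $(1+\eta)\log_dn\le m\le n^{1/160}$. In a random maze conditioned on $t$ being accessible,
$$\frac{T}{\sqrt{2n/\ln(d^m/n)}}\longrightarrow\pi\quad\mbox{in probability.}$$
\end{theorem}
\begin{proof}
Accessibility has probability $\nu_d+o(1)$, so the lower bound follows from Theorem~\ref{amnesic lower}.

Let $G$ be the number of good strategies. By Lemma~\ref{good lemma} and equation~(\ref{first moment}), the expected number of winning strategies that are not good is $o(e^\gamma)$. Hence, by Theorem~\ref{threshold}, there is $\kappa>0$ such that
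\begin{equation}\label{many good}
\P(t\mbox{ is accessible and }G<\kappa e^\gamma)\le\epsilon+o(1).
\end{equation}

Fix a first stage with $G\ge\kappa e^\gamma$. Let $L$ be the average of the functions $L_s$ from Lemma~\ref{planting} over all good strategies. Then $\E'L=1$, and $\E'L_s^2\le e^{(1-\epsilon)\gamma}$ by item 1 of that lemma.

Consider distinct good strategies $s$ and $s'$, and let $J=H_s\cap H_{s'}$. If $J$ is empty, then $L_s$ and $L_{s'}$ are independent. In general, they are independent given the doors of the rooms in $J$, so $\E'[L_sL_{s'}]\le\sigma^{-4|J|}$ by item 2. Therefore,
$$\E'(L-1)^2\le\frac{Ge^{(1-\epsilon)\gamma}+\Xi}{G^2}\le\frac{e^{-\epsilon\gamma}}{\kappa}+\frac{\Xi}{\kappa^2e^{2\gamma}}.$$
By Chebyshev's inequality and Lemma~\ref{overlap},
$$\P(G\ge\kappa e^\gamma\mbox{ and }L<1/2)=o(1).$$

If $T>h$, then no strategy wins in time $h$. Thus, $\E'[L;T>h]\le\epsilon$ by item 3 of Lemma~\ref{planting}, and so
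$$\P(G\ge\kappa e^\gamma,\ L\ge1/2,\mbox{ and }T>h)\le2\epsilon.$$
Together with~(\ref{many good}), this gives
$$\P\big(t\mbox{ is accessible and }T>(1+10\epsilon)\pi\sqrt{2n/\gamma}\,\big)\le3\epsilon+o(1).$$
Since $\epsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{corollary}\label{roomba}
Fix $d\ge2$ and $\epsilon>0$. Let $m/\ln n\to\infty$ and $m\le n^{1/160}$, and fix any list of $d^m$ recall strategies in advance. Given that $t$ is accessible, with high probability $T$ is at most $\pi\sqrt2+\epsilon$ times the worst-case travel time of the best strategy on the list.
\end{corollary}
\begin{proof}
Here $\gamma\sim\ln(d^m)$. Combine Theorem~\ref{main} with Theorem~\ref{recall lower} for $N=d^m$.
\end{proof}

\section{Conclusion}\label{conclusion section}

In a random maze, an amnesic agent regains Transitivity at a given destination once the number of her views exceeds $\log_dn$ by a growing amount. In the range~(\ref{range}), her optimal travel time to an accessible destination is asymptotically $\pi\sqrt{2n/\gamma}$. If in addition $m/\ln n\to\infty$, then the length of her program determines the best possible time up to a constant factor, whatever her sensors and read-write memory.

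Several questions remain open. The lower bound of Theorem~\ref{amnesic lower} holds for all $m=o(n)$ above the threshold, but we have matched it only in the range~(\ref{range}), whose exponent $1/160$ was not optimized. We do not know whether recall can improve the constant $\pi\sqrt2$ at all, or whether a nearly optimal amnesic strategy can be found efficiently. Finally, our proofs rely on the independence of the doors and do not cover planar mazes or mazes with two-way doors.

\end{document}
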